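\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{geometry,amssymb,amsmath}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\title{A Worst-Case Complexity Dichotomy for the Duality-based Discretization of Sparse Poisson Control on the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A complexity dichotomy for sparse Poisson control}
\institute{}
\maketitle

\begin{abstract}
The majorized ABCD method solves a discretized dual of the sparse elliptic control problem at the mesh-independent rate $O(1/k^2)$. We ask whether another method can do better on this discretization. We treat the Poisson equation on uniform meshes of the square, with control bounds $a\le0\le b$. The worst case is taken over data, possibly mesh-dependent, whose adjoint state at zero control is bounded by a sufficiently large constant. If $ab(a+b)\neq0$, the rate $1/k^2$ is optimal among methods built from uniformly Lipschitz quasi-local maps and $H^1$-bounded global corrections. Moreover, high-accuracy solution is then as hard as dense linear programming, up to logarithmic factors. If $ab(a+b)=0$, a method of the same class converges linearly, and the control can be computed in nearly linear time.
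\keywords{PDE-constrained optimization\and Sparsity\and Duality approach\and Mesh independence\and Lower bounds\and Linear programming}
\end{abstract}

\section{Introduction}\label{sec:1}

A numerical method for PDE-constrained optimization consists of a discretization and an algorithm. Discretizations are usually compared by their accuracy, but they also limit what an algorithm can achieve. In this paper, we study this limit for the sparse control problem
\begin{equation}\label{P}
\left\{\begin{aligned}
&\min_{y,u}\ \tfrac12\|y-y_d\|^2_{L^2(\Omega)}+\tfrac\alpha2\|u\|^2_{L^2(\Omega)}+\beta\|u\|_{L^1(\Omega)}\\
&\ {\rm s.t.}\ -\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad a\le u\le b,
\end{aligned}\right.\tag{$\mathrm P$}
\end{equation}
where $\Omega=(0,1)^2$, and $\alpha,\beta>0$ and $a\le0\le b$ are fixed. Our lower bounds need the following assumption.

\begin{assumption}\label{ass}
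The control bounds satisfy $ab(a+b)\ne0$, that is, $a<0<b$ and $a\ne-b$.
\end{assumption}

We first recall some earlier work. Problem (\ref{P}) goes back to Stadler \cite{Stadler}. For piecewise linear controls, the $L^1$-norm is commonly replaced by $\|W_hu\|_1$, where $W_h$ is the lumped mass matrix \cite{WaWa}. Song, Chen and Yu \cite{SCY1} discretized the dual problem instead. This amounts to using $\|M_hu\|_1$, with the consistent mass matrix $M_h$, and it preserves the $O(h)$ error estimate \cite{SCY2}. They solved the discrete dual by a symmetric Gauss--Seidel version (sGS-mABCD) of Cui's majorized accelerated block coordinate descent method \cite{Cui}. Its mesh independence was studied in \cite{SCY3} and by Song, Sun and Toh \cite{SST}, who bound the dual objective error by $4\tau_h/(k+1)^2$. For semismooth Newton and active set methods, mesh independence is proved in \cite{HU}, and mesh-dependent behavior on other problems is studied in \cite{PH}.

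These convergence results concern particular algorithms. The classical lower bounds for first-order methods \cite{Nes} do not tell whether $1/k^2$ is the right rate here, because they choose the objective freely. In our problem all matrices are known and only $y_d$ varies. The smooth part of the primal objective is even uniformly well conditioned, so one might expect a linear rate.

We show that the answer depends only on the control bounds. The constant $\tau_h$ stays bounded as long as the discrete adjoint state $g$ of the zero control does. We therefore take the worst case over uniform meshes and over $\|g\|_\infty\le\rho$, for a sufficiently large constant $\rho$.
\begin{enumerate}
\item Under Assumption \ref{ass}, every \emph{stable method} has worst-case control error at least $c/k$, and hence dual objective error at least $c'/k^2$ (Theorems \ref{th:rule} and \ref{th:stable}). Stable methods may use nodal projections, $M_h$, $M_h^{-1}$, exact PDE solves, extrapolation and arbitrary restart rules. They include sGS-mABCD, whose rate is therefore optimal in this class.
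\item Under Assumption \ref{ass}, a system $Ax=f$, $x\ge0$, with $m$ equations, $n$ unknowns and $L$-bit entries reduces to a discrete control problem with $O((m+n)^2L^2)$ nodes, with a polynomial loss of accuracy (Theorem \ref{th:lp}). The system is encoded in $y_d$ alone. This gives a conditional barrier for all algorithms.
\item If Assumption \ref{ass} fails, a stable method converges linearly, and the control can be computed in a nearly linear number of operations (Theorem \ref{th:easy}).
\end{enumerate}
Thus an arbitrarily small asymmetry of the bounds changes the worst-case complexity. The cause is that the planar mass matrix is diagonally dominant with equality. We know of no earlier lower bound for a class of methods, and no hardness result, for this discretization.

\begin{remark}\label{rem:scope}
The hard data depend on $h$. The vector $g$, the optimal control, the multipliers and $\tau_h$ are uniformly bounded, but $g$ oscillates at the mesh scale, and we only have $\|y_d\|_\infty=O(h^{-2})$. Our results show how far an estimate in terms of $\tau_h$ can be improved. They give no lower bound for one fixed $y_d\in L^2(\Omega)$ as $h\to0$.
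\end{remark}

Several tools are borrowed. Chains that transmit information slowly are standard in lower bounds \cite{Nes,Scaman}, and our use of many independent bits follows Assouad \cite{Assouad}. Reductions of linear programming to structured problems through binary expansion and addition gadgets appear in \cite{Itai,PW,DKZ}. We also use a systolic array \cite{KL} and exponential weights in the manner of Combes and Thomas \cite{CT}. The new ingredients are the realization of the gadgets by the mass matrix and the locality estimate for symmetric bounds.

Section \ref{sec:2} introduces the discrete problem and the class of methods. Section \ref{sec:3} constructs degenerate optimal controls, which lead to the lower bounds in Section \ref{sec:4} and to the reduction in Section \ref{sec:5}. Section \ref{sec:6} treats the remaining control bounds, and Section \ref{sec:7} concludes.

\section{Duality-based discretization and stable methods}\label{sec:2}

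Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha,\beta,a,b$. Operation counts refer to unit-cost real arithmetic.

\subsection{\textbf{The discretized problems}}

Let $1/h\ge4$ be an integer. Divide $\Omega$ into squares of side $h$ and cut each square in the direction $(1,-1)$. The $N_h$ interior nodes, simply called nodes, are indexed by $i\in\{1,\dots,1/h-1\}^2$. We write $|i-j|$ for the distance in the maximum norm. Two nodes are neighbors, $i\sim j$, if $i-j\in\{\pm(1,0),\pm(0,1),\pm(1,-1)\}$. Vectors are identified with piecewise linear functions in $H_0^1(\Omega)$.

The stiffness matrix $K_h$ is the five-point matrix, $W_h=h^2I$, and
\[
M_h=\frac{h^2}{12}M,\qquad (Mv)_i=6v_i+\sum_{j\sim i}v_j .
\]
We write $\langle v,w\rangle=v^TM_hw$ and $\|v\|$ for the $L^2$ inner product and norm, and $\|v\|_p$ for the $\ell^p$-norm of the coefficients. We have
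\begin{equation}\label{mass}
3I\preceq M\preceq12I,\qquad \tfrac h2\|v\|_2\le\|v\|\le h\|v\|_2,\qquad |(M^{-1})_{ij}|\le\tfrac13\big(\tfrac34\big)^{|i-j|}.
\end{equation}
The first bound is from \cite{Wathen}, and the last follows from $M^{-1}=\frac1{12}\sum_{k\ge0}(I-M/12)^k$.

The operator $S=K_h^{-1}M_h$ is self-adjoint and positive for $\langle\cdot,\cdot\rangle$. The discrete maximum principle, with comparison function $x_1(1-x_1)/2$, gives $\|Sv\|_\infty\le\|v\|_\infty/8$. Hence the spectrum of $S$ lies in $(0,1/8]$, and
\begin{equation}\label{smooth}
\|Sv\|\le\|v\|/8,\qquad \|\nabla Sv\|^2=\langle Sv,v\rangle\le\|v\|^2/8 .
\end{equation}

For $y_d\in\mathbb R^{N_h}$, the discretized dual problem of \cite{SCY1,SST} is
\begin{equation}\label{Dh}
\begin{aligned}
\min_{z=(\lambda,p,\mu)}\Phi_h(z):={}&\tfrac12\|S^{-1}p-y_d\|^2+\tfrac1{2\alpha}\|p-\lambda-\mu\|^2\\
&+\delta_{[-\beta,\beta]}(\lambda)+\delta^*_{[a,b]}(M_h\mu)-\tfrac12\|y_d\|^2,
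\end{aligned}\tag{$\mathrm D_h$}
\end{equation}
where $\delta$ and $\delta^*$ denote the indicator and support functions of a box. The corresponding primal problem is
\begin{equation}\label{Ph}
\min_u J_h(u):=\tfrac12\|Su-y_d\|^2+\tfrac\alpha2\|u\|^2+\beta\|M_hu\|_1+\delta_{[a,b]}(u).\tag{$\mathrm P_h$}
\end{equation}
We describe the data by $g=Sy_d$, put $\cG_h(\rho)=\{g:\|g\|_\infty\le\rho\}$, and denote the solution of (\ref{Ph}) by $u^*(g)$. Strong convexity gives
\begin{equation}\label{lip}
\|u^*(g)-u^*(g')\|\le\|g-g'\|/\alpha .
\end{equation}

Call a triple $(u,\lambda,\mu)$ \emph{compatible} if $a\le u\le b$ and, for every $i$,
\[
\lambda_i\in\beta\,\partial|\cdot|\big((Mu)_i\big),\qquad (M\mu)_i\in\partial\delta_{[a,b]}(u_i).
\]
Then $u=u^*(g)$ if and only if there is a compatible triple with
\begin{equation}\label{kkt}
g=(\alpha I+S^2)u+\lambda+\mu .
\end{equation}
The control associated with a dual point is $u(z)=(p-\lambda-\mu)/\alpha$. For feasible $u$ and $z$, expanding the squares gives
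\begin{align*}
J_h(u)+\Phi_h(z)={}&\tfrac12\|Su+S^{-1}p-y_d\|^2+\tfrac\alpha2\|u-u(z)\|^2\\
&+\big(\beta\|M_hu\|_1-\langle\lambda,u\rangle\big)+\big(\delta^*_{[a,b]}(M_h\mu)-\langle\mu,u\rangle\big).
\end{align*}
All four terms are nonnegative. They vanish for a compatible triple satisfying (\ref{kkt}) and $p=g-S^2u$. Such a point therefore solves (\ref{Dh}), and for all $z$,
\begin{equation}\label{gap}
\Phi_h(z)-\min\Phi_h\ge\tfrac\alpha2\|u(z)-u^*(g)\|^2 .
\end{equation}

\subsection{\textbf{The sGS-mABCD method}}

Let $R_h=(I+\alpha S^{-2})^{-1}$, and let $\Pi$ denote the nodal projection onto an interval. In our setting, an iteration of \cite[Algorithm 5]{SST} reads
\begin{equation}\label{alg}
\begin{aligned}
\hat p^k&=g+R_h(\tilde\lambda^k+\tilde\mu^k-g),&
\lambda^k&=\Pi_{[-\beta,\beta]}\big(\tilde\lambda^k+\tfrac1{12}M(\hat p^k-\tilde\lambda^k-\tilde\mu^k)\big),\\
p^k&=g+R_h(\lambda^k+\tilde\mu^k-g),&
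\mu^k&=3M^{-1}\big(w^k-\alpha\Pi_{[a,b]}(w^k/\alpha)\big),
\end{aligned}
\end{equation}
where $w^k=\frac13M\tilde\mu^k+p^k-\lambda^k-\tilde\mu^k$. Here $\tilde z^1=z^0$ and $\tilde z^{k+1}=z^k+\beta_k(z^k-z^{k-1})$, with Nesterov's coefficients $\beta_k\in[0,1)$. We take $z^0=0$. By \cite[Theorem 3]{SST}, for any dual solution $z^*$,
\begin{equation}\label{upper}
\Phi_h(z^k)-\min\Phi_h\le\frac{4\tau_h}{(k+1)^2},\qquad
\tau_h=\frac1{2\alpha}\Big(\|\lambda^*\|^2_{M_hR_h+W_h-M_h}+4\|\mu^*\|^2_{M_hW_h^{-1}M_h}\Big).
\end{equation}
Since $M_hR_h\preceq M_h\preceq W_h$, relation (\ref{kkt}) gives
\[
2\alpha\tau_h\le\beta^2+4\big(\rho+\beta+(\alpha+1)(b-a)\big)^2\qquad\text{for all $h$ and all }g\in\cG_h(\rho).
\]
So the dual objective error is $O(1/k^2)$ and the control error is $O(1/k)$, uniformly on these data.

\subsection{\textbf{A class of methods}}

We allow any finite number of values at each node and measure them in the maximum norm $|\cdot|$. For $\Lambda\ge1$ and $0<\theta<1$, a map $T$ between such nodal fields is \emph{$(\Lambda,\theta)$-local} if
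\[
|T(X)_i-T(X')_i|\le\Lambda\max_j\theta^{|i-j|}|X_j-X_j'|\qquad\text{for all }i,X,X'.
\]
A composition of $k$ such maps is $(\Lambda^k,\theta)$-local. Each such map is Lipschitz in $\ell^2$ with constant $\Lambda(\sum_{j\in\mathbb Z^2}\theta^{2|j|})^{1/2}$.

\begin{definition}
A method is \emph{stable} on $\cG_h(\rho)$ if there are $\Lambda,\theta,\Lambda_1,\Lambda_2,\dots$, independent of $h$, with the following property. For each $h$ and $k$ there is a list of at most $\Lambda_k$ maps, all $(\Lambda,\theta)$-local, such that for every $g\in\cG_h(\rho)$ the states of the method satisfy
\[
X^0=g,\qquad X^k=T_k(X^{k-1},s^k).
\]
Here $T_k$ belongs to the $k$-th list, and $s^k\in\mathbb R^{N_h}$ satisfies $\|\nabla s^k\|\le\Lambda_k$. The choice of $T_k$ and $s^k$ may depend on $g$ in any way. The first component of $X^k$ is the control iterate $u^k$.
\end{definition}

No span condition is imposed. The fields $s^k$ represent PDE solves. The choice of $T_k$ represents global decisions, such as restarts or step sizes from a finite set.

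\begin{proposition}\label{prop}
For every $\rho$, the method (\ref{alg}) with control iterates $u(z^k)$ is stable, each iteration counting as two steps.
\end{proposition}
\begin{proof}
Store $g$ and the current and previous iterates, and take the two vectors $R_h(\cdot)$ in (\ref{alg}) as the fields $s$. Since $t/(1+\alpha t^2)^2\le1/(2\sqrt\alpha)$ for $t>0$, we have $\|\nabla R_hv\|^2\le\|v\|^2/(2\sqrt\alpha)$. By induction, the $L^2$-norm of the $k$-th iterate is bounded independently of $h$ and of $g\in\cG_h(\rho)$. This gives the bounds $\Lambda_k$. The other operations are nodal projections, bounded linear combinations, $M$ and $M^{-1}$. They are uniformly local by (\ref{mass}).\qed
\end{proof}

\section{Degenerate optimal controls}\label{sec:3}

In Sections \ref{sec:3}--\ref{sec:5}, Assumption \ref{ass} holds. After replacing $(u,g,a,b)$ by $(-u,-g,-b,-a)$ if necessary, we have $-a>b>0$. Then $u_i=b$ and $(Mu)_i=0$ can hold together while some neighbors of $i$ are free to move. Such a node imposes a linear equation on these neighbors.

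Give the node $i=(i_1,i_2)$ the \emph{color} $i_1-i_2$ modulo $3$. Neighbors have different colors. Away from the boundary, a node has three neighbors of each of the other two colors.

\begin{definition}
A \emph{pattern} consists of a set $\cC$ of nodes of color $0$ and disjoint sets $\cF_0,\cF_1$ of nodes of color $1$, all at index distance at least $3$ from the boundary, such that
\begin{enumerate}
\item[(i)] every node of $\cC$ has exactly one neighbor in $\cF_1$;
\item[(ii)] no node of color $2$ and no node of $\cF_1$ has three neighbors in $\cC$.
\end{enumerate}
We put $\cF=\cF_0\cup\cF_1$. The nodes of color $0$ outside $\cC$ form the set $\cZ$. The nodes outside $\cF\cup\cZ$ form the set $\cP\supseteq\cC$ of \emph{pinned} nodes.
\end{definition}

\begin{lemma}\label{lem:base}
There are $\sigma\in\{\pm1\}$ and $\varepsilon_0>0$, depending only on $a,b$, such that every pattern has a compatible triple $(\bar u,\bar\lambda,\bar\mu)$ with the following properties.
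\begin{enumerate}
\item[(a)] $M\bar u=\bar\lambda=0$ on $\cC$. Moreover, $|M\bar\mu|=1$ on $\cP$, and $M\bar\mu=0$ elsewhere.
\item[(b)] If $a\le\bar u+v\le b$, then $\sigma v\ge0$ on $\cF_0$.
\item[(c)] The triple $(\bar u+v,\bar\lambda,\bar\mu)$ is compatible whenever
\begin{equation}\label{adm}
\|v\|_\infty\le\varepsilon_0,\quad v=0\text{ on }\cP,\quad Mv=0\text{ on }\cC,\quad\sigma v\ge0\text{ on }\cF_0,\quad\sigma v\le0\text{ on }\cF_1.
\end{equation}
\item[(d)] The vector $\bar g=(\alpha I+S^2)\bar u+\bar\lambda+\bar\mu$ satisfies $\|\bar g\|_\infty\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\bar u=a+(b-a)t$, and let $s=-6(a+b)/(b-a)\in(0,6)$. At a node with six neighbors,
\[
(M\bar u)_i=(b-a)\big((Mt)_i-6-s\big).
\]
If $s\le4$, put $q=0$ and $\nu=\lceil s\rceil-1$. If $s>4$, put $q=1$ and $\nu=\lfloor s\rfloor-2$. In both cases $\nu\in\{0,1,2,3\}$. Let $\sigma=1-2q$ and $t_F=s-\nu-2q$. Then $t_F\in[0,1]$ and $t_F\ne q$.

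Set $t=1$ on $\cC$, $t=t_F$ on $\cF_1$, and $t=q$ on the other nodes of color $1$. On $\cZ$ set $t=t_Z$, where $t_Z\in(0,1)$ is chosen below. At a node $j$ of color $2$, set $t_j=1$ if $(j_1\bmod3)<\nu$, and $t_j=0$ otherwise.

The three neighbors of color $2$ of a node have distinct first coordinates modulo $3$, so their values add up to $\nu$. By (i), we get $(Mt)_i=6+\nu+2q+t_F=6+s$ for $i\in\cC$. Hence $M\bar u=0$ on $\cC$.

Now let $j\notin\cC$. Suppose first that $j$ or one of its neighbors lies in $\cZ$. Then $(M\bar u)_j$ is a nonconstant affine function of $t_Z$. It belongs to a finite list that is independent of $h$ and of the pattern. Fix $t_Z$ different from the zeros of all functions in this list.

Otherwise, $j$ has color $1$ or $2$, and all its neighbors of color $0$ lie in $\cC$. It has such a neighbor, since every node belongs to a triangle of interior nodes. So $j$ has six neighbors, three of them in $\cC$. By (ii), $j$ has color $1$ and $t_j=q$. Therefore $(Mt)_j=6q+3+\nu$. This is at most $6$ if $q=0$, and equals $7+\lfloor s\rfloor$ if $q=1$. It is never $6+s$.

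We can thus choose $\varepsilon_0>0$ with $|M\bar u|\ge12\varepsilon_0$ outside $\cC$ and
\[
\varepsilon_0\le(b-a)\min\{t_Z,\,1-t_Z,\,|t_F-q|\}.
\]
Put $\bar\lambda=\beta\,{\rm sign}(M\bar u)$, with ${\rm sign}\,0=0$. Let $M\bar\mu$ be $1$ at pinned nodes with $\bar u=b$, $-1$ at pinned nodes with $\bar u=a$, and $0$ elsewhere. The triple is compatible, and (a) and (b) hold. Under (\ref{adm}), the vector $\bar u+v$ lies in the box and $\|Mv\|_\infty\le12\varepsilon_0$, which gives (c). Finally, $S$ and $M^{-1}$ are uniformly bounded in $\ell^\infty$, which gives (d).\qed
\end{proof}

\section{Optimality of the mesh-independent rate}\label{sec:4}

\subsection{\textbf{Local rules with a global message}}

We first prove a bound that needs no continuity. An \emph{$(r,B)$-rule} assigns to each $g$ one of at most $2^B$ messages, in any way. It then outputs $\hat u(g)$, where $\hat u_i$ is an arbitrary function of $i$, the message, and the values $g_j$ with $|j-i|\le r$.

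\begin{theorem}\label{th:rule}
Suppose that Assumption \ref{ass} holds. There are $\rho_0,c_1>0$, depending only on $\alpha,\beta,a,b$, with the following property. If $r$ is an integer, $1\le r\le c_1/h$ and $B\le c_1/(rh^2)$, then every $(r,B)$-rule satisfies
\[
\|\hat u(g)-u^*(g)\|\ge c_1/r\qquad\text{for some }g\in\cG_h(\rho_0).
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the pattern.} Let $\ell=3(r+2)$. For integers $x,y\ge0$, consider the chain
\[
j_t=\big(9+(\ell+9)x+t,\ 8+9y+t\big)\quad(0\le t<\ell),\qquad i_t=j_t+(0,1)\quad(0\le t<\ell-1).
\]
The nodes $j_t$ have color $1$. The node $i_t$ has color $0$ and is a neighbor of $j_t$ and $j_{t+1}$. Keep the chains that lie in the grid at distance at least $3$ from the boundary. If $c_1$ is small, their number $n$ satisfies $n\ge c_2/(\ell h^2)$, with an absolute constant $c_2>0$.

Put the $i_t$ into $\cC$, and put $j_t$ into $\cF_0$ for even $t$ and into $\cF_1$ for odd $t$. Nodes of the same color in different chains have distance at least $5$, and the $i_t$ of one chain are collinear. Hence this is a pattern, and Lemma \ref{lem:base} applies.

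\emph{Step 2: a change of the data at one end moves a whole chain.} Fix $\varepsilon_1=\min\{\varepsilon_0,\beta/(6\alpha),1/(108\alpha)\}$. With unit vectors $e_j$, define for one chain
\[
\psi_t=e_{j_t}-\frac16\sum_{k\in\cZ,\ k\sim j_t}e_k,\qquad d_t=(M\psi_t)_{j_t}\in(5,6).
\]
Every node of $\cZ$ has at most one neighbor in $\cF$. Therefore $M\psi_t$ vanishes on $(\cF\cup\cZ)\setminus\{j_t\}$. Put
\[
v=\frac{\sigma\varepsilon_1}\ell\sum_t(-1)^t\psi_t,\qquad
\lambda'=\frac{\sigma\alpha\varepsilon_1}\ell\sum_{t<\ell-1}(-1)^t\Big(\sum_{t'>t}d_{t'}\Big)e_{i_t},\qquad
g'=\frac{\sigma\alpha\varepsilon_1}{\ell d_0}\Big(\sum_td_t\Big)\psi_0,
\]
and $\mu'=g'-\alpha v-\lambda'$. The vector $v$ satisfies (\ref{adm}).

We claim that $M\mu'=0$ on $\cF\cup\cZ$. This is clear on $\cZ$ and on the other chains. At $j_t$ with $t\ge1$, the value is a multiple of $d_t+\sum_{t'>t}d_{t'}-\sum_{t'\ge t}d_{t'}=0$. At $j_0$ it vanishes by the choice of $g'$. Moreover,
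\[
\|\lambda'\|_\infty\le6\alpha\varepsilon_1\le\beta,\qquad\|g'\|_\infty\le2\alpha\varepsilon_1,\qquad\|\mu'\|_\infty\le9\alpha\varepsilon_1\le\tfrac1{12}.
\]

Index the chains by $\gamma$. For $\omega\in\{0,1\}^n$, let $v_\omega,\lambda_\omega',\mu_\omega',g_\omega'$ be the sums of these vectors over the chains with $\omega_\gamma=1$. Vectors of different chains have disjoint supports, so the same bounds hold for the sums. By Lemma \ref{lem:base}(a) and (c), the triple $(\bar u+v_\omega,\bar\lambda+\lambda_\omega',\bar\mu+\mu_\omega')$ is compatible. Thus (\ref{kkt}) gives
\begin{equation}\label{exact}
u^*(\bar g+g_\omega'+S^2v_\omega)=\bar u+v_\omega .
\end{equation}

\emph{Step 3: removing the nonlocal term.} Let $\eta=(c_2/768)^{1/2}$. By (\ref{smooth}), the functions $(\ell/\varepsilon_1)S^2v_\omega$ lie in $\{\phi\in H_0^1(\Omega):\|\nabla\phi\|\le1\}$. By Rellich's theorem, this set is covered by $C_2$ sets of $L^2$-diameter at most $\alpha\eta$, where $C_2$ depends only on $\alpha$. One of them contains the functions of a family $\mathcal W$ of at least $2^n/C_2$ words $\omega$. Fix $\omega^0\in\mathcal W$ and set
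\[
g_\omega=\bar g+g_\omega'+S^2v_{\omega^0}.
\]
These data lie in $\cG_h(\rho_0)$ for a constant $\rho_0$. By (\ref{lip}) and (\ref{exact}),
\begin{equation}\label{near}
\|u^*(g_\omega)-\bar u-v_\omega\|\le\eta\varepsilon_1/\ell\qquad(\omega\in\mathcal W).
\end{equation}

\emph{Step 4: counting.} Call $j_t$ a middle node if $\ell/3\le t<2\ell/3$. The data $g_\omega$ depend on $\omega$ only within distance $1$ of the starting nodes $j_0$. Comparing first coordinates shows that this region has distance greater than $r$ from every middle node. So the output at the middle nodes is determined by the message.

For each message and chain $\gamma$, choose $\hat\omega_\gamma\in\{0,1\}$ so that $\bar u+\hat\omega_\gamma v$ is closest to this output, in $\ell^2$ on the middle nodes of $\gamma$. This gives at most $2^B$ words $\hat\omega$. By Hoeffding's inequality, at most $2^ne^{-n/8}$ words lie within Hamming distance $n/4$ of a given word.

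Since $\ell\le9r$, we have $n\ge c_2/(9rh^2)\ge\max\{c_2B/(9c_1),\,c_2/(9c_1^2)\}$. Thus $2^Be^{-n/8}<1/C_2$ if $c_1$ is small. Consequently, some $\omega\in\mathcal W$ differs from its word $\hat\omega$ in more than $n/4$ places. On each of these chains, the squared $\ell^2$-distance between the output and $\bar u+v_\omega$ is at least $\frac14\cdot\frac\ell3(\varepsilon_1/\ell)^2$. Hence
\[
\|\hat u(g_\omega)-\bar u-v_\omega\|^2\ge\frac{h^2}4\cdot\frac n4\cdot\frac{\varepsilon_1^2}{12\ell}\ge\Big(\frac{2\eta\varepsilon_1}\ell\Big)^2 .
\]
By (\ref{near}), the error of the rule is at least $\eta\varepsilon_1/(9r)$.\qed
\end{proof}

\subsection{\textbf{A lower bound for all stable methods}}

\begin{theorem}\label{th:stable}
Suppose that Assumption \ref{ass} holds and $\rho\ge\rho_0$. For every method that is stable on $\cG_h(\rho)$ there is $c_3>0$ with the following property. For each $k\ge1$ and each sufficiently small $h$, depending on $k$ and the method, there is $g\in\cG_h(\rho_0)$ with
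\[
\|u^k-u^*(g)\|\ge c_3/k .
\]
If $u^k=u(z^k)$ for a dual iterate $z^k$, then $\Phi_h(z^k)-\min\Phi_h\ge\alpha c_3^2/(2k^2)$. In particular, the sGS-mABCD method started at zero satisfies
\[
\sup_h\sup_{g\in\cG_h(\rho)}\big(\Phi_h(z^k)-\min\Phi_h\big)=\Theta(k^{-2}).
\]
\end{theorem}
\begin{proof}
Choose an integer $C_1$ so large that $r=C_1k$ satisfies $\Lambda^k\theta^r\rho_0\le c_1/(4r)$ for all $k\ge1$. Fix $k$, and let $\eta>0$.

By Rellich's theorem, the finite element functions with $\|\nabla s\|\le\Lambda_l$ have an $\eta$-net in $L^2$ whose size is bounded independently of $h$. Let the message record $T_1,\dots,T_k$ and net points $\hat s^1,\dots,\hat s^k$ within $\eta$ of $s^1,\dots,s^k$. The maps are Lipschitz in $L^2$, uniformly in $h$. So we can fix $\eta$, independently of $h$, such that running the recorded maps with the $\hat s^l$ changes $u^k$ by at most $c_1/(4r)$. The length $B$ of the message is then bounded independently of $h$.

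To define $\hat u_i$, run the recorded maps with the $\hat s^l$, after replacing $g_j$ by zero for $|j-i|>r$. By locality, this replacement changes the result at $i$ by at most $\Lambda^k\theta^r\rho_0$. We obtain an $(r,B)$-rule with $\|\hat u-u^k\|\le c_1/(2r)$ on $\cG_h(\rho_0)$.

For small $h$, Theorem \ref{th:rule} applies and proves the first claim with $c_3=c_1/(2C_1)$. The other claims follow from (\ref{gap}), (\ref{upper}) and Proposition \ref{prop}.\qed
\end{proof}

\section{Reduction from linear programming}\label{sec:5}

We now drop all restrictions on the algorithm. We use the feasibility form of linear programming, to which optimization reduces by combining the primal and dual constraints with equality of the objectives. The constant $\rho_0$ is enlarged if necessary.

\begin{theorem}\label{th:lp}
Suppose that Assumption \ref{ass} holds. Let $A\in\mathbb Z^{m\times n}$ and $f\in\mathbb Z^m$ have entries of modulus less than $2^L$, where $L\ge1$ is an integer. Let $R\ge1$ and $0<\epsilon<1$, and suppose that $Ax=f$ has a solution $x\ge0$ with $\|x\|_1\le R$. Put
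\[
d=(m+n)L,\qquad \Gamma=2^LdR/\epsilon .
\]
In $O(d^2\log\Gamma)$ operations one can compute a mesh size with $N_h=O(d^2)$ and a vector $y_d$ with $g\in\cG_h(\rho_0)$ such that the following holds. Any $u$ with $\|u-u^*(g)\|\le c\,\Gamma^{-12}$ yields, in $O(n)$ operations, a vector $x\ge0$ with $\|Ax-f\|_\infty\le\epsilon$.
\end{theorem}

By (\ref{gap}), a dual point with objective error at most $\frac\alpha2c^2\Gamma^{-24}$ also suffices. The proof needs two lemmas.

\subsection{\textbf{Triangular systems}}

A \emph{triangular system} has finitely many unknowns $X(t,i)\ge0$, indexed by points of $\mathbb Z^2$. For each $(t,i)$ it has at most one homogeneous linear equation, which involves only $X(t,i)$, $X(t,i+1)$ and $X(t+1,i)$. The coefficients of this equation lie in $\{0,\pm1\}$, and exactly one of them is $-1$. Residuals are measured in the maximum norm.

\begin{lemma}\label{lem:tri}
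In $O(d^2)$ operations one can construct a triangular system in a square of side $O(d)$, with distinguished unknowns $x=(x_1,\dots,x_n)$ and $x_{n+1}$, such that:
\begin{enumerate}
\item[(a)] it has a solution with $x_{n+1}=1$ and all entries at most $2^{L+1}(R+1)$;
\item[(b)] every assignment with residual at most $\eta$ satisfies $\|Ax-x_{n+1}f\|_\infty\le Cd^32^L\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j\le n+1$ and $0\le l<L$, introduce unknowns $x_{j,l}$ and $x_{j,l}'$, where $x_{j,0}$ is $x_j$. Impose $x_{j,l}'=x_{j,l}$ and, for $l<L-1$, $x_{j,l+1}=x_{j,l}+x_{j,l}'$. By binary expansion, $Ax-x_{n+1}f=0$ becomes a system in the $x_{j,l}$ with coefficients $0,\pm1$. Move the negative terms to the other side and pad with zeros. All these equations then take the form
\begin{equation}\label{binary}
(E\xi)_{2r-1}=(E\xi)_{2r}\quad(1\le r\le D/2),\qquad\xi\ge0,
\end{equation}
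with $E\in\{0,1\}^{D\times D}$ and an even $D=O(d)$. The assumed solution gives a solution of (\ref{binary}) with $x_{n+1}=1$ and $\|\xi\|_1\le2^{L+1}(R+1)$. A residual $\eta'$ in (\ref{binary}) gives $|x_{j,l}-2^lx_j|\le2^{l+1}\eta'$, and hence $\|Ax-x_{n+1}f\|_\infty\le Cd2^L\eta'$.

We compute $E\xi$ in rounds $k=0,\dots,2D-1$, using blocks $r=1,\dots,2D$. Extend $E$ and $\xi$ by zero. In round $k$, block $r$ performs the following steps, where $e=E_{r,r+k-D}$:
\[
\begin{array}{c|cccc}
t\ \backslash\ i&\ 3r-2\ &\ 3r-1\ &3r&\ 3r+1\\\hline
3k&&&Y&V\\
3k+1&&Y&Y+V&V\\
3k+2&&V&\ Y+eV\ &\\
3k+3&V&&Y+eV&
\end{array}
\]
Each new entry $X(t+1,i)$ is a copy of one of $X(t,i)$ and $X(t,i+1)$, or their sum, or their difference. This is an equation of the allowed form at $(t,i)$. So is the equation $-X(t+1,i)=0$.

At $t=0$, set $Y=0$ in all blocks and $V=0$ in the blocks $r\le D$. In block $r>D$, the entry $V$ is the unknown $\xi_{r-D}$. In each later round, set $V=0$ in the last block. Since $V$ moves one block to the left per round, block $r$ holds $V=\xi_{r+k-D}$ in round $k$. Hence $X(6D,3r)=(E\xi)_r$ for $r\le D$.

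In two more steps, for each $r\le D/2$, keep the entry of column $6r-3$ in place and move that of column $6r$ to column $6r-2$. Then equate the two entries by the equation at $(6D+2,6r-3)$.

For a solution $\xi$ of (\ref{binary}), all entries lie in $[0,\|\xi\|_1]$. This proves (a). With residual $\eta$, one round maps $(Y,V)$ to $(Y+eV,V)+O(\eta)$. The accumulated errors are therefore $O(D\eta)$ in $V$ and $O(D^2\eta)$ in $Y$. This proves (b).\qed
\end{proof}

\subsection{\textbf{Realization on the mesh}}

\begin{lemma}\label{lem:embed}
For a triangular system in a square of side $O(d)$, one can construct in $O(d^2)$ operations a pattern with $1/h=O(d)$, and a node of $\cF_0$ for each unknown, such that:
\begin{enumerate}
\item[(a)] every solution $X$ extends from these nodes to a vector $w$, supported in $\cF$, with $\|w\|_\infty=\|X\|_\infty$, $w\ge0$ on $\cF_0$, $w\le0$ on $\cF_1$, and $Mw=0$ on $\cC$;
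\item[(b)] if $|\sum_{j\in\cF,\,j\sim i}w_j|\le\eta$ for all $i\in\cC$, then the values of $w$ at these nodes have residual at most $C\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify $(i_1,i_2)$ with $i_1+i_2\zeta\in\mathbb C$, where $\zeta=e^{\mathrm i\pi/3}$. In this proof distances are Euclidean, so that $|i_1+i_2\zeta|^2=i_1^2+i_1i_2+i_2^2$. Neighbors are the points at distance $1$. The neighbors of color $1$ of a point $P$ of color $0$ are $P+\omega$, with $\omega\in\{1,\zeta^2,\zeta^4\}$. These edges form a hexagonal lattice. Multiplication by $10$ or by $\omega$ preserves colors.

Let $P(t,i)=t(\zeta^4-1)+i(\zeta^2-1)$. Place the equation $(t,i)$ at the \emph{equation node} $10P(t,i)$, and the unknown $X(t,i)$ at the \emph{variable node} $10(P(t,i)+1)$. The unknowns of the equation at $10P$ then lie at the points $10(P+\omega)$. For each nonzero coefficient, form a \emph{wire} consisting of the points $10P+\omega z$, where $z$ runs through
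\begin{align*}
&0,\ 1+\zeta,\ 3,\ 4+\zeta,\ 6,\ 7+\zeta,\ 9&&\text{for the coefficient }+1,\\
&0,\ 1+\zeta,\ 2+2\zeta,\ 3+3\zeta,\ 5+2\zeta,\ 6,\ 8-\zeta,\ 9&&\text{for the coefficient }-1.
\end{align*}
These points have color $0$. Let $\cC$ be the union of the wires. In each list, consecutive points have distance $\sqrt3$, and all other pairs have distance at least $3$. Every listed $z\neq0$ satisfies
\[
|\arg z|\le\pi/6,\qquad|\arg(10-z)|\le\pi/6,\qquad|{\rm Im}\,z|\le3\sqrt3/2 .
\]

Consider two different wires. If they follow disjoint edges of the enlarged hexagonal lattice, their distance is at least $10-3\sqrt3>\sqrt3$. Otherwise the edges meet at an angle $2\pi/3$. Take one point of each wire, at distances $r_1,r_2>0$ from the common vertex. They subtend an angle of at least $\pi/3$, so their squared distance is at least
\[
r_1^2+r_2^2-r_1r_2\ge\max\{r_1r_2,\ \tfrac34r_1^2,\ \tfrac34r_2^2\}.
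\]
At an equation node, this exceeds $3$ unless both points have $z=1+\zeta$, and two such points have distance $3$. At a variable node, each $r_l$ is either $1$ or at least $\sqrt7$. So the bound exceeds $3$ unless both points have $z=9$.

It follows that wires meet only at equation nodes. Moreover, two points of $\cC$ at distance $\sqrt3$ are either consecutive on a wire or last points of wires to the same variable node. Three points of $\cC$ with a common neighbor have mutual distances $\sqrt3$. Hence only variable nodes can have three neighbors in $\cC$. The neighbors in $\cC$ of a variable node are exactly the last points of its wires.

Two consecutive points of a wire have exactly one common neighbor of color $1$, which we call a \emph{link}. By the above, a link has no other neighbor in $\cC$. Put the variable nodes into $\cF_0$. Going back from the variable node, put the links of each wire alternately into $\cF_1$ and $\cF_0$, starting with $\cF_1$.

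A wire has six links for the coefficient $+1$ and seven for $-1$. So the link next to the equation node lies in $\cF_1$ exactly for the coefficient $-1$. Every other point of a wire has one neighbor in $\cF_0$ and one in $\cF_1$. After a translation by a point of color $0$, we obtain a pattern with $1/h=O(d)$.

For (a), give each link the value of its unknown, with a minus sign on $\cF_1$. For (b), the inequalities along a wire show that the link next to the equation node equals the unknown times its coefficient, up to $7\eta$. The inequality at the equation node then gives the claim.\qed
\end{proof}

\subsection{\textbf{Proof of Theorem \ref{th:lp}}}

Apply Lemmas \ref{lem:tri}, \ref{lem:embed} and \ref{lem:base} in turn. Let $j(l)$ be the node of $x_l$, and write $*=j(n+1)$. With a small constant $c_4$, set
\[
\varepsilon_2=c_4\Gamma^{-3},\qquad g=\bar g+\sigma\varepsilon_2M^{-1}e_*,\qquad H=M(\alpha I+S^2).
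\]
The matrix $H$ is symmetric, and $3\alpha I\preceq H\preceq12(\alpha+1)I$. For $a\le\bar u+v\le b$, the definition of $\bar g$ gives
\begin{equation}\label{shift}
\frac{12}{h^2}\big(J_h(\bar u+v)-J_h(\bar u)\big)=\tfrac12v^THv-\varepsilon_2\sigma v_*+\Psi(v),
\end{equation}
where, by Lemma \ref{lem:base}(a),
\begin{equation}\label{pen}
\Psi(v):=\beta\|M(\bar u+v)\|_1-\bar\lambda^TM(\bar u+v)-(M\bar\mu)^Tv\ \ge\ \beta\sum_{i\in\cC}|(Mv)_i|+\sum_{j\in\cP}|v_j| .
\end{equation}
By Lemma \ref{lem:base}(c), $\Psi(v)=0$ under (\ref{adm}).

Lemmas \ref{lem:tri}(a) and \ref{lem:embed}(a) give a vector $w$ with $w_*=1$ and $1\le\|w\|_2\le C\Gamma$. The vector $\sigma\varepsilon_2w/(w^THw)$ has maximum norm at most $\varepsilon_2/(3\alpha)$, so it satisfies (\ref{adm}) for small $c_4$. At this vector, (\ref{shift}) equals $-\varepsilon_2^2/(2w^THw)$. Therefore $v=u^*(g)-\bar u$ and $\kappa=\sigma v_*$ satisfy
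\[
\varepsilon_2\kappa\ge\Psi(v)+\frac{\varepsilon_2^2}{2w^THw}.
\]
Thus $\kappa\ge c\,\Gamma^{-5}$ and $\Psi(v)\le\varepsilon_2\kappa$.

Nodes of $\cC$ have no neighbors in $\cZ$. By (\ref{pen}), the vector $v/v_*$ therefore satisfies the hypothesis of Lemma \ref{lem:embed}(b) with $\eta=(6+1/\beta)\varepsilon_2$. It is nonnegative on $\cF_0$ by Lemma \ref{lem:base}(b). So $x_l=v_{j(l)}/v_*\ge0$, and Lemma \ref{lem:tri}(b) gives
\[
\|Ax-f\|_\infty\le Cd^32^L\varepsilon_2\le\epsilon/2
\]
if $c_4$ is small.

Now let $\|u-u^*(g)\|\le2c_5\Gamma^{-12}$, with a small constant $c_5$. The nodal errors are at most $Cc_5d\,\Gamma^{-12}\le\kappa/2$. Form the same quotients from $u-\bar u$ and take their positive parts. Since $\|v\|_\infty\le b-a$, they differ from the $x_l$ by at most $Cc_5d\,\Gamma^{-12}\kappa^{-2}\le Cc_5d\,\Gamma^{-2}$. This changes $Ax$ by at most $Cc_5d^22^L\Gamma^{-2}\le\epsilon/2$.

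Finally, $\bar u$, $\bar\lambda$ and $M\bar\mu$ are explicit. We can apply $K_h^{-1}$ by the fast sine transform and $M^{-1}$ by its Neumann series. So $y_d=M_h^{-1}K_hg$ can be computed to accuracy $\alpha c_5\Gamma^{-12}$ in the maximum norm in $O(d^2\log\Gamma)$ operations. By (\ref{lip}), this error moves the optimal control by at most $c_5\Gamma^{-12}$. The theorem follows with $c=c_5$.\qed

\begin{corollary}\label{cor}
Suppose that Assumption \ref{ass} holds. Suppose also that some algorithm uses $N_h^{1+o(1)}$ operations per iteration, and that its control error decays faster than every power of $1/k$, uniformly in $h$ and $g\in\cG_h(\rho_0)$. Then, for every $\eta>0$, the problems of Theorem \ref{th:lp} with $2^L$, $R$ and $1/\epsilon$ polynomial in $m+n$ can be solved in $O((m+n)^{2+\eta})$ operations.
\end{corollary}
\begin{proof}
Here $\Gamma$ is polynomial in $m+n$, and $O(\Gamma^{12/p})$ iterations suffice for every $p>0$.\qed
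\end{proof}

The fastest algorithms known to us for dense linear programs with $m$ comparable to $n$ run in matrix multiplication time \cite{CLS,LP26}. A uniform linear rate for (\ref{Dh}) with cheap iterations would give almost quadratic time. Unlike Theorem \ref{th:stable}, this barrier is conditional.

\section{Symmetric and one-sided bounds}\label{sec:6}

In this section $ab(a+b)=0$. Let $\beta'=\beta/(1+\alpha)$, and define
\[
G(u)=\beta'\|Mu\|_1+\delta_{[a,b]}(u),\qquad Q(f)=\arg\min_u\ \tfrac12u^TMu-f^Tu+G(u).
\]
The next lemma shows that the long-range influence used in Section \ref{sec:4} cannot occur.

\begin{lemma}\label{lem:local}
If $ab(a+b)=0$, then, with $\theta=60/61$,
\[
|Q(f)_i-Q(f')_i|^2\le\sum_j\theta^{2|i-j|}|f_j-f_j'|^2\qquad\text{for all }h,i,f,f'.
\]
\end{lemma}
\begin{proof}
Write $Q(f)=w+e$, $Q(f')=w-e$ and $q=(f-f')/2$. Let $D={\rm diag}(\theta^{|i-j|})_j$ and $z=(I-D^2)e$. We first construct $v=z+y$ such that
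\begin{equation}\label{exchange}
G(w+v)+G(w-v)\le G(w+e)+G(w-e),\qquad y_j(Mv)_j\le-|y_j|\,|(Me)_j|\quad\text{for all }j.
\end{equation}

If $ab=0$, then $G$ is linear on the box, and $w\pm z$ lie in the box. So we can take $y=0$.

Let $a=-b$. Put $\kappa_j=b-|w_j|$ and $\pi_j=\max\{|(Mw)_j|,|(Me)_j|\}$. Then $|z_j|\le|e_j|\le\kappa_j$. Since a node has at most six neighbors,
\begin{equation}\label{dominance}
\sum_{l\sim j}\kappa_l-6\kappa_j\le6|w_j|-\sum_{l\sim j}|w_l|\le|(Mw)_j|\le\pi_j .
\end{equation}
For $v$ in the box $\{|v|\le\kappa\}$, let $T(v)_j$ be the point nearest to $z_j$ in the interval
\[
\Big\{t:\ \Big|6t+\sum_{l\sim j}v_l\Big|\le\pi_j\Big\}.
\]
By (\ref{dominance}), this interval meets $[-\kappa_j,\kappa_j]$, which contains $z_j$. So $T$ maps the box continuously into itself. By Brouwer's theorem it has a fixed point $v=z+y$.

This point satisfies $|Mv|\le\pi$ and $y_j(Mv)_j=-\pi_j|y_j|$, and $w\pm v$ are feasible. The identity $|s+t|+|s-t|=2\max\{|s|,|t|\}$ now gives (\ref{exchange}).

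Test the variational inequality of $Q(f)$ with $w+v$, and that of $Q(f')$ with $w-v$. Adding them and using (\ref{exchange}) yields
\begin{equation}\label{vi}
(Me-q)^T(e-v)\le0 .
\end{equation}
Let $M_+=DMD^{-1}$, $M_-=D^{-1}MD$, $E=De$ and $Y=D^{-1}y$. The absolute row and column sums of $M_\pm-M$ are at most $6/60$. Hence $\|M_\pm-M\|_2\le0.1$.

We have $Mv=My+(I-D^2)Me+(D^2M-MD^2)e$. The second part of (\ref{exchange}) therefore implies
\[
y_j\big(My+(D^2M-MD^2)e\big)_j\le0 .
\]
Divide by $D_{jj}^2$ and sum over $j$. This gives $Y^TM_-Y+Y^T(M_+-M_-)E\le0$. Thus $2.9\|Y\|_2\le0.2\|E\|_2$, and $\|Y\|_2\le0.07\|E\|_2$.

Since $e-v=D(E-Y)$, inequality (\ref{vi}) reads $(M_+E-Dq)^T(E-Y)\le0$. Hence
\[
(2.9-12.1\cdot0.07)\|E\|_2^2\le1.07\,\|Dq\|_2\|E\|_2 .
\]
It follows that $|e_i|\le\|E\|_2\le\|Dq\|_2$, which is the assertion.\qed
\end{proof}

\begin{theorem}\label{th:easy}
Suppose that $ab(a+b)=0$, and let $\rho>0$. The proximal gradient method
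\[
u^0=0,\qquad u^k=Q\Big(\frac1{1+\alpha}M\big(u^{k-1}-S^2u^{k-1}+g\big)\Big)
\]
is stable on $\cG_h(\rho)$ and satisfies $\|u^k-u^*(g)\|\le(b-a)(1+\alpha)^{-k}$. For $g\in\cG_h(\rho)$ and $0<\epsilon<1$, a control with error at most $\epsilon$ can be computed in $O(N_h\log^{O(1)}(N_h/\epsilon))$ operations, with constants depending only on $\alpha,\beta,a,b,\rho$.
\end{theorem}
\begin{proof}
The map $v\mapsto Q(Mv)$ is a proximal map for the $L^2$ inner product, so it is nonexpansive. By (\ref{smooth}), the iteration is a contraction with factor $1/(1+\alpha)$. Its fixed point is $u^*(g)$. By Lemma \ref{lem:local}, $Q$ is $(C,\sqrt\theta)$-local. Taking $X^k=(u^k,g)$ and $s^k=S^2u^{k-1}$ shows that the method is stable.

It remains to evaluate $Q(f)$ approximately. As long as the iterates lie in the box, $\|f\|_\infty$ is uniformly bounded. Fix a node $i$, and let $\mathcal N=\{j:|j-i|\le r\}$. Consider the problem defining $Q$, with $M$ replaced by its principal submatrix $M_{\mathcal N}$ and $f$ by its restriction. Its solution satisfies
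\[
f_{\mathcal N}=M_{\mathcal N}(\tilde u+\tilde\lambda)+\tilde\xi,\qquad\tilde\lambda\in\beta'\partial\|\cdot\|_1(M_{\mathcal N}\tilde u),\qquad\tilde\xi\in\partial\delta_{[a,b]}(\tilde u).
\]
Extend $\tilde u$ and $\tilde\xi$ by zero, and extend $\tilde\lambda$ by $\beta'{\rm sign}(M\tilde u)$. Then $\tilde u=Q(\tilde f)$ for $\tilde f=M(\tilde u+\tilde\lambda)+\tilde\xi$. The difference $\tilde f-f$ is uniformly bounded and vanishes for $|j-i|<r$. Lemma \ref{lem:local} gives $|\tilde u_i-Q(f)_i|=O(\sqrt{N_h}\,\theta^r)$.

Thus $r=O(\log(N_h/\eta))$ suffices for nodal accuracy $\eta$. Each local problem is strongly convex and has $O(r^2)$ variables in a box. The ellipsoid method \cite{Nes} solves it to accuracy $\eta$ in a number of operations polynomial in $r$ and $\log(1/\eta)$. We apply $S$ by the fast sine transform. By contraction, the accumulated error is $O(\eta)$. It remains to take $\eta$ proportional to $\epsilon$ and to perform $O(\log(2/\epsilon))$ iterations.\qed
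\end{proof}

\begin{remark}
The hardness under Assumption \ref{ass} comes from the term $\|M_hu\|_1$. With $\|W_hu\|_1$ in its place, the Euclidean proximal map is nodal, and the smooth part has condition number at most $4(1+\alpha)/\alpha$. The proximal gradient method is then stable and converges at a uniform linear rate for all $a\le0\le b$.
\end{remark}

\section{Concluding remarks}\label{sec:7}

We have classified the duality-based discretization of sparse Poisson control on uniform meshes of the square, in the worst case over mesh-dependent data with bounded adjoint state. For asymmetric two-sided bounds, the $O(1/k^2)$ estimate of Song, Sun and Toh has the best order that a stable method can attain, and the discrete problem can encode general linear programs. For symmetric or one-sided bounds, a linear rate and nearly linear work are attainable. Other meshes and three-dimensional domains are not treated here. In three dimensions the mass matrix is not diagonally dominant, so the argument (\ref{dominance}) for symmetric bounds does not carry over.

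\end{document}
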